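# Singular Horizons in Hyperbolic Linear-Quadratic Pontryagin Systems: A Sharp Quadratic Bound for One Input and Exponential Examples for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the horizons at which a time-invariant, discrete-time linear-quadratic Pontryagin boundary-value problem is singular. Assume that the state matrix and the control weight are invertible, the state–costate map is hyperbolic, and the endpoint conditions are transverse to its stable and unstable subspaces. Huang and Song showed that only finitely many horizons are then singular, and that horizon-uniform estimates hold beyond the last one. In state dimension $d$, we prove that there are at most $d^2$ singular horizons if there is one input or the running cost is positive definite. This bound is attained for every $d$. With two inputs and the positivity of one running weight removed, real data can have $2^{\Omega(d)}$ singular horizons, under arbitrarily strong hyperbolicity. For infinitely many $d$, rational two-input data of polynomial bit length are singular at every horizon from $d$ to $\exp(d^{1/4})$. For rational two-input data of bit length $\ell$ and unrestricted dimension, detecting a singular horizon is NP-hard. When there is none, approximating the uniform inverse bound within a factor $2^{\ell^{1-\varepsilon}}$ is NP-hard. Conversely, the last singular horizon of rational data is at most $2^{\ell^{O(1)}}$.

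## 1. Introduction

Sensitivity estimates for finite-horizon control require the linearized Pontryagin equations to be solvable at every horizon under consideration. Huang and Song (2026) obtain such estimates without assuming optimality. Their certificate has three parts: hyperbolicity, a limiting transversality condition, and nonsingularity of the scaled boundary matrices $\widehat\Gamma_T$ below a cutoff. For stabilizable linear-quadratic (LQ) data with invertible $A$, they show that all three follow from the sign conditions
$$Q\succ0,\qquad R\succ0,\qquad S\preceq0. \tag{1.1}$$
Otherwise the third part remains a finite check. We ask how many horizons can fail this check, and whether it can be replaced by an efficient matrix test.

Four lines of earlier work bear on these questions. First, Na and Anitescu (2020) obtain uniform sensitivity from second-order sufficiency, and Pal, Chiu, and Gupta (2026) certify all horizons by a matrix inequality that permits an indefinite stage Hessian. These conditions imply local optimality and exclude singular horizons; we treat the larger class allowed by transversality.

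Second, discrete oscillation theory counts focal points by inertia (Došlý, Elyseeva, and Šimon Hilscher, 2019). Our upper bound uses this classical monotonicity, together with a bound on how long an eigenvalue can remain at the critical value.

Third, the boundary determinant is a linear recurrence sequence. Schmidt (2000) and Amoroso and Viada (2011) bound the number of isolated zeros of such a sequence in terms of its order. Here the order can be exponential in $d$, but the data have only $O(d^2)$ parameters, so a parameter count suggests only $O(d^2)$ zeros. We construct exponentially many.

Fourth, Blondel and Portier (2002) and Akshay, Balaji, and Vyas (2017) prove that detecting a zero of a recurrence is NP-hard by encoding choices in residues modulo primes. We borrow this encoding. Their zeros recur periodically, which transversality forbids, so we must instead produce exact cancellation against a dominant term at exponentially late times.

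Write $d$ for the state dimension, $m$ for the number of inputs, and $n_+(S)$ for the number of positive eigenvalues of $S$. Keeping hyperbolicity and limiting transversality throughout, we prove the following.

1. Removing only $S\preceq0$ from (1.1) creates at most $d\,n_+(S)$ singular horizons. For $m=1$, removing all three signs creates at most $d^2$. Both bounds are attained.
2. For $m=2$, removing only $Q\succ0$, or only $R\succ0$, allows $2^{\Omega(d)}$ singular horizons for real data. It also allows superpolynomially long intervals of singular horizons for rational data.
3. In either two-input class, verifying the certificate from $T=1$ is coNP-hard, and its constant is NP-hard to approximate. Detecting a singular horizon lies in $\mathsf{NP}^{\mathsf{RP}}$.

The examples concern stationary solutions, since a strictly concave problem is never singular. Section 2 reduces the problem to a Gramian. Section 3 proves the quadratic bound, Section 4 gives the exponential examples, and Section 5 treats rational data. Section 6 contains small cases that can be checked by hand.

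## 2. Model and reduction to a Gramian

The data are real matrices $(A,B,Q,R,S)$ with $B\in\mathbb R^{d\times m}$. Throughout, $Q,R,S$ are symmetric and $A,R$ are invertible. A superscript $T$ denotes a power and $\top$ a transpose. Matrix norms are spectral norms.

For $x_{t+1}=Ax_t+Bu_t$, consider the objective
$$\tfrac12x_T^\top Sx_T+b^\top x_T-\tfrac12\sum_{t<T}\bigl(x_t^\top Qx_t+u_t^\top Ru_t\bigr).$$
With $G=BR^{-1}B^\top$, its Pontryagin equations are
$$x_{t+1}=Ax_t+Gp_{t+1},\qquad p_t=A^\top p_{t+1}-Qx_t,\qquad x_0=\xi,\qquad p_T-Sx_T=b. \tag{2.1}$$
The first two equations define a symplectic map $M:(x_t,p_t)\mapsto(x_{t+1},p_{t+1})$.

**Definition 2.1 (Admissible data and singular horizons).** The data are *admissible* if $M$ has no eigenvalue on the unit circle and its stable and unstable subspaces satisfy
$$E_s\cap(\{0\}\times\mathbb R^d)=\{0\},\qquad E_u\cap\{(x,Sx):x\in\mathbb R^d\}=\{0\}. \tag{2.2}$$
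A horizon $T\ge1$ is *singular* if (2.1) has a nonzero solution with $\xi=b=0$. The set of singular horizons is denoted by $\mathcal Z$.

At a singular horizon, (2.1) has no solution for $(\xi,b)$ outside a proper subspace. In particular, there is no positive existence radius for the endpoint data.

We use two results of Huang and Song (2026, Proposition 6.1 and Theorem 6.2).

- **(H1)** For admissible data, $\mathcal Z$ is finite. Their uniform Green property holds for all $T\ge T_0$ exactly when $\mathcal Z\cap[T_0,\infty)=\varnothing$.
- **(H2)** If $(A,B)$ is stabilizable and (1.1) holds, then the data are admissible and $\mathcal Z=\varnothing$.

Backward elimination in (2.1) shows that $\mathcal Z=\varnothing$ exactly when the Riccati recursion
$$\mathscr P_0=S,\qquad \mathscr P_{t+1}=A^\top\mathscr P_t(I-G\mathscr P_t)^{-1}A-Q \tag{2.3}$$
is defined for every $t$.

The next reduction is the classical subtraction of the stabilizing Riccati solution; see Lancaster and Rodman (1995). We need it in both directions. A matrix is called *stable* if its spectral radius is less than one.

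**Lemma 2.2 (Gramian form).**

(a) Suppose that $M$ is hyperbolic and the first condition in (2.2) holds. Write $E_s=\{(x,Px)\}$, and let $F$ represent $M|_{E_s}$ in the coordinate $x$. Put
$$G_0=(I-GP)^{-1}G,\qquad \Sigma=S-P,\qquad W_T=\sum_{t<T}F^tG_0(F^\top)^t.$$
Then $F$ is stable and invertible, and $P$ and $G_0$ are symmetric. Moreover,
$$T\in\mathcal Z\iff\det(I-\Sigma W_T)=0, \tag{2.4}$$
and the data are admissible exactly when $\det(I-\Sigma W_\infty)\ne0$.

(b) Conversely, let $F$ be stable and invertible, let $R_0,\Sigma,P$ be symmetric, and suppose that $R_0$ and $R:=R_0+B^\top PB$ are invertible. Set $G=BR^{-1}B^\top$ and
$$A=(I-GP)F,\qquad Q=F^\top PF-P-F^\top PGPF,\qquad S=\Sigma+P. \tag{2.5}$$
These data satisfy the hypotheses of (a), with the given $F,P,\Sigma$ and with $G_0=BR_0^{-1}B^\top$.

*Proof.* The stable subspace of a hyperbolic symplectic map is Lagrangian, so $P=P^\top$. Its invariance means that
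$$(I-GP)F=A,\qquad P=A^\top PF-Q. \tag{2.6}$$
Thus $F$ and $I-GP$ are invertible, and $G_0=G(I-PG)^{-1}$ is symmetric.

Substitute $p=\pi+Px$ in (2.1). Using (2.6) and $A^\top(I+PG_0)=F^\top$, we obtain
$$x_{t+1}=Fx_t+G_0\pi_{t+1},\qquad \pi_t=F^\top\pi_{t+1},\qquad \pi_T-\Sigma x_T=b. \tag{2.7}$$
A solution with $x_0=0$ is determined by $\pi_T$ and has $x_T=W_T\pi_T$. This proves (2.4). The subspace $\{x=W_\infty\pi\}$ is invariant and carries the map $F^{-\top}$, so it equals $E_u$. The admissibility criterion follows.

In (b), direct multiplication gives $(I+G_0P)G=G_0$, and hence $(I+G_0P)(I-GP)=I$. Therefore $A$ is invertible and (2.6) holds. The same substitution yields (2.7), which is hyperbolic with stable subspace $\{\pi=0\}$. ∎

*Scaled boundary matrix.* In the coordinates $(x,\pi)$, use the bases $\binom I0$ of $E_s$ and $\binom{W_\infty}I$ of $E_u$. These bases are determined by the data. The scaled boundary matrix of Huang and Song becomes
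$$\widehat\Gamma_T=\begin{pmatrix}I&W_\infty(F^\top)^T\\-\Sigma F^T&I-\Sigma W_\infty\end{pmatrix}. \tag{2.8}$$
Since $W_T=W_\infty-F^TW_\infty(F^\top)^T$, we have $\det\widehat\Gamma_T=\det(I-\Sigma W_T)$. The constant in their certificate with $T_0=1$ is
$$G_\Gamma=\sup_{T\ge1}\|\widehat\Gamma_T^{-1}\|.$$

## 3. One input or a definite running cost

Let $\nu\le d$ be the least positive integer for which $[B\ AB\ \cdots\ A^{\nu-1}B]$ spans the reachable subspace.

**Theorem 3.1 (Quadratic upper bound).**

(a) Admissible data with $m=1$ satisfy $|\mathcal Z|\le\nu d\le d^2$.

(b) If $(A,B)$ is stabilizable, $Q\succ0$, and $R\succ0$, then $|\mathcal Z|\le\nu\,n_+(S)$ for every $m$ and every symmetric $S$.

*Proof.* Lemma 2.2(a) applies in both cases, by (H2) in case (b). We first arrange that $G_0\succeq0$.

In (a), $G_0$ is symmetric of rank at most one. Replacing $(G_0,\Sigma)$ by $(-G_0,-\Sigma)$ if necessary leaves (2.4) unchanged.

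In (b), sum the identity
$$p_{t+1}^\top x_{t+1}-p_t^\top x_t=p_{t+1}^\top Gp_{t+1}+x_t^\top Qx_t$$
along a stable solution. This gives $P\preceq0$, so $G_0=B(R-B^\top PB)^{-1}B^\top\succeq0$.

In both cases $\operatorname{ran}G_0=\operatorname{ran}B$. By (2.6), $F$ is obtained from $A$ by state feedback. Hence $\operatorname{ran}W_\nu$ is the reachable subspace, and $F$ maps this subspace onto itself. The matrix
$$W_{T+\nu}-W_T=F^TW_\nu(F^\top)^T$$
is therefore positive semidefinite, with range containing $\operatorname{ran}W_T$. Consequently
$$W_{T+1}\succeq W_T,\qquad W_{T+\nu}\succeq(1+\varepsilon_T)W_T\quad\text{for some }\varepsilon_T>0. \tag{3.1}$$

For $W\succeq0$, let $\lambda_j(W)$ be the positive part of the $j$th largest eigenvalue of $W^{1/2}\Sigma W^{1/2}$. This function is positively homogeneous. It is also monotone. Indeed, $W\preceq W'$ implies $W^{1/2}=W'^{1/2}C$ with $\|C\|\le1$, and the max–min principle then gives $\lambda_j(W)\le\lambda_j(W')$.

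By (2.4), $T$ is singular exactly when $\lambda_j(W_T)=1$ for some $j$. By (3.1), each $j$ accounts for at most $\nu$ horizons. This proves (a).

For (b), apply (H2) to the terminal Hessians $(1-\theta)P$ with $0\le\theta\le1$. It gives $\det(I+\theta PW_T)\ne0$ throughout this interval, so
$$-W_T^{1/2}PW_T^{1/2}\prec I.$$
The form $W_T^{1/2}SW_T^{1/2}$ is nonpositive on a subspace of codimension at most $n_+(S)$. Hence $\lambda_j(W_T)<1$ for all $T$ and all $j>n_+(S)$. ∎

Part (b) extends the nonsingularity assertion of (H2), which is the case $n_+(S)=0$. Every value of the bound $d\,n_+(S)$ occurs.

**Proposition 3.2 (Attainment).** For all $d\ge1$ and $0\le s\le d$, there are admissible data with $m=1$, $Q=I$, $R=1$, $n_+(S)=s$, and
$$\mathcal Z=\{T:\ 1\le T<(d+1)s,\ \ d+1\nmid T\}.$$
In particular, $|\mathcal Z|=ds$.

*Proof.* Let $\Pi$ be the cyclic shift $e_1\mapsto e_2\mapsto\cdots\mapsto e_d\mapsto e_1$. Let $\phi\in(0,1)$ solve $\phi+\phi^{-1}=d+2$. Apply Lemma 2.2(b) with
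$$F=\operatorname{diag}(\phi,1,\ldots,1)\,\Pi,\qquad B=e_1,\qquad R_0=\phi^{-1},\qquad P=\operatorname{diag}(j-\phi^{-1})_{j=1}^d.$$
Formula (2.5) gives $R=1$, $A=\Pi$, and $Q=I$.

For $t=dk+j-1$ we have $F^te_1=\phi^ke_j$. Thus
$$W_T=\operatorname{diag}\bigl(w_{k_j(T)}\bigr)_{j=1}^d,\qquad w_k=\phi\sum_{i<k}\phi^{2i},$$
where $k_j(T)$ counts the integers $0\le t<T$ with $t\equiv j-1\pmod d$. The sequence $w_k$ is strictly increasing, and
$$w_\infty^{-1}=\phi^{-1}-\phi>\phi^{-1}-j.$$

Take $\Sigma$ diagonal, with $\Sigma_{jj}=w_j^{-1}$ for $j\le s$ and $\Sigma_{jj}=\phi^{-1}-j$ for $j>s$. Then $S=\Sigma+P$ has $s$ positive diagonal entries, and its other entries vanish. The matrix $I-\Sigma W_\infty$ is invertible.

A horizon is singular exactly when $k_j(T)=j$ for some $j\le s$. This is the condition $(d+1)(j-1)<T<(d+1)j$. ∎

## 4. Exponentially many singular horizons with two inputs

We use two classes of admissible data with $m=2$:
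$$\mathcal C_Q:\quad R=I,\ \ S=0;\qquad\qquad \mathcal C_R:\quad Q\succ0,\ \ R\prec0,\ \ S\prec0.$$
Admissibility implies stabilizability by (2.6). Each class therefore keeps every hypothesis of (H2) except the sign of the weight named in its subscript.

A *stable recurrence of order $r$* is a sequence $f(t)\in\mathbb R^n$, $t\ge0$, satisfying a scalar linear recurrence whose characteristic polynomial has degree $r$ and all roots in $0<|z|<1$. The order need not be minimal. Such a sequence can be written as $f(t)=CF^te_1$, where $F$ is the companion matrix and $C=[f(0)\ \cdots\ f(r-1)]$.

**Lemma 4.1 (Realization with two inputs).** Let $f,h$ be stable recurrences in $\mathbb R^n$ of orders $r_1,r_2$, and put $r=r_1+r_2$. Define
$$Y_T=Y_\infty-\sum_{t\ge T}f(t)h(t)^\top,\qquad \delta_T=\Bigl(\frac{\det Y_T}{\det Y_0}\Bigr)^2,$$
where $Y_0$ and $Y_\infty$ are assumed invertible. Fix $0<\phi\le1/2$.

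(a) There are data in $\mathcal C_R$ with $d=r$ and $\det\widehat\Gamma_T=\delta_T$. The stable eigenvalues of $M$ are the characteristic roots of $f$ and $h$.

(b) There are data in $\mathcal C_Q$ with $d=2r+2$ and $\det\widehat\Gamma_T=\kappa_T\delta_{\lfloor T/2\rfloor}$, where $1\le|\kappa_T|\le2$. The stable eigenvalues are the square roots of $\phi$ and of the roots in (a).

For rational recurrences, $Y_\infty$, and $\phi$, the data are rational and computable in polynomial time.

*Proof.* Write $f(t)=C_1F_1^te_1$ and $h(t)=C_2F_2^te_1$. With $Z=C_2^\top Y_0^{-1}C_1$, set
$$F=\begin{pmatrix}F_1&0\\0&F_2\end{pmatrix},\quad B=\begin{pmatrix}e_1&0\\0&e_1\end{pmatrix},\quad R_0=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad \Sigma=-\begin{pmatrix}0&Z^\top\\Z&0\end{pmatrix}.$$
Then
$$W_T=\begin{pmatrix}0&X_T\\X_T^\top&0\end{pmatrix},\qquad X_T=\sum_{t<T}F_1^te_1e_1^\top(F_2^\top)^t.$$
Since $C_1X_TC_2^\top=Y_T-Y_0$,
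$$\det(I-\Sigma W_T)=\det(I+ZX_T)^2=\det\bigl(I+Y_0^{-1}C_1X_TC_2^\top\bigr)^2=\delta_T.$$
This identity also holds at $T=\infty$, where its value is nonzero. It remains to choose $P$ in Lemma 2.2(b).

For (a), let $P_0\succeq I$ solve $P_0-F^\top P_0F=I$. Take $P=-\lambda P_0$ with an integer $\lambda>\max\{1,\|\Sigma\|\}$. Then $R\prec0$ and $S\prec0$. In particular $G\preceq0$, so
$$Q=\lambda I-F^\top PGPF\succ0.$$

For (b), we run the preceding system at odd times and an auxiliary scalar system at even times. Put $v=(1,-1)^\top$, keep $R_0$, and define
$$F'=\begin{pmatrix}0&F\\I&0\end{pmatrix}\oplus\begin{pmatrix}0&\phi\\1&0\end{pmatrix},\qquad B'=\begin{pmatrix}B\\0\\v^\top\\0\end{pmatrix},\qquad \Sigma'=\operatorname{diag}(0,\Sigma,-1,0).$$
The four block rows of $(F')^tB'$ are
$$(F^kB,\ 0,\ \phi^kv^\top,\ 0)\quad\text{for }t=2k,\qquad (0,\ F^kB,\ 0,\ \phi^kv^\top)\quad\text{for }t=2k+1.$$
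The matrix $\Sigma'$ acts only on the second and third blocks, which are never nonzero together. Since $v^\top R_0^{-1}v=-2$,
$$\det(I-\Sigma'W_T')=\delta_{\lfloor T/2\rfloor}\Bigl(1-2\sum_{k<\lceil T/2\rceil}\phi^{2k}\Bigr).$$
The last factor lies in $[-5/3,-1]$ for $1\le T\le\infty$. The choice $P=-\Sigma'$ gives $S=0$ and $R=R_0+vv^\top=I$.

The construction consists of matrix arithmetic and the solution of linear systems, which proves the last assertion. ∎

*Products as determinants.* For $n\ge2$, let $J(c)$ be the $n\times n$ matrix with ones on the superdiagonal, $c$ in position $(n,1)$, and zeros elsewhere. Then
$$\det\bigl(\operatorname{diag}(y_1,\ldots,y_n)-J(c)\bigr)=y_1\cdots y_n-c. \tag{4.1}$$
This is the simplest case of the determinantal representation of formulas (Valiant, 1979).

We now let $n$ rotations of coprime orders detect $n$ independent binary choices in the horizon. Each rotation cancels exactly the decay caused by its own choice.

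**Theorem 4.2 (Exponential lower bound).** For every $n\ge2$ and $0<\rho<1$, there are

- data in $\mathcal C_R$ with $d=4n$ and $|\mathcal Z|\ge2^n$;
- data in $\mathcal C_Q$ with $d=8n+2$ and $|\mathcal Z|\ge2^{n+1}$.

In both cases, every stable eigenvalue of $M$ has modulus at most $\rho$.

*Proof.* Put $\sigma=\rho^2$. Choose distinct primes $q_1,\ldots,q_n>2n$, and set
$$a_0=2n\,q_1\cdots q_n,\qquad a_i=a_0/q_i\quad(1\le i\le n).$$
The odd prime $q_i$ does not divide $a_i$, so $\sin(2\pi a_i/q_i)\ne0$. We can therefore choose $\beta_i\in\mathbb R$ so that
$$\omega_i(T)=\cos(2\pi T/q_i)+\beta_i\sin(2\pi T/q_i)$$
satisfies
$$\omega_i(0)=1,\qquad \omega_i(a_i)=\sigma^{-2na_i}. \tag{4.2}$$

Let $O$ be the direct sum of the plane rotations through the angles $2\pi/q_i$. Put $E=\sigma^2O$ and
$$U=\bigoplus_{i=1}^n(1\ \ \beta_i),\qquad V=\bigoplus_{i=1}^n\binom10,\qquad v=(1,0,\ldots,1,0)^\top\in\mathbb R^{2n}.$$
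Thus $UO^TV=\operatorname{diag}(\omega_i(T))$. With $\langle t\rangle=1+(t\bmod2n)$, define
$$X=\sum_{t\ge0}E^tv\,e_{\langle t\rangle}^\top=(I-E^{2n})^{-1}[v\ \ Ev\ \ \cdots\ \ E^{2n-1}v].$$
The matrix $E$ has distinct eigenvalues, and $v$ has a nonzero component along every eigenvector. Hence $X$ is invertible.

Take
$$f(t)=U(\sigma O)^tv,\qquad h(t)^\top=\sigma^te_{\langle t\rangle}^\top X^{-1}V,\qquad Y_\infty=J(\sigma^{2na_0}).$$
Both sequences are stable recurrences of order $2n$, with roots of modulus $\sigma$. If $2n$ divides $T$, then $\langle T+t\rangle=\langle t\rangle$, and so
$$\sum_{t\ge T}f(t)h(t)^\top=UE^TXX^{-1}V=\sigma^{2T}\operatorname{diag}(\omega_i(T)).$$
For these horizons, (4.1) gives
$$(-1)^n\det Y_T=\sigma^{2nT}\prod_{i=1}^n\omega_i(T)-\sigma^{2na_0}. \tag{4.3}$$
In particular $Y_0$ is invertible, and so is $Y_\infty$.

For $\mathcal I\subseteq\{1,\ldots,n\}$, put
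$$T_{\mathcal I}=a_0+\sum_{i\in\mathcal I}a_i.$$
This number is divisible by $2n$. Modulo $q_i$, it equals $a_i$ if $i\in\mathcal I$ and $0$ otherwise. The $2^n$ horizons $T_{\mathcal I}$ are therefore distinct, and (4.2) makes (4.3) vanish at each of them.

Apply Lemma 4.1 with $\phi=\min\{\sigma,1/2\}$. In part (b), each zero $T_{\mathcal I}$ gives the two singular horizons $2T_{\mathcal I}$ and $2T_{\mathcal I}+1$. ∎

The dimension must grow for the count to grow. To see this, we use the following theorem of Schmidt (2000), sharpened by Amoroso and Viada (2011). There is a function $z(r)$ such that the zero set of any nonzero complex recurrence on $\mathbb Z$ of order at most $r$ is a union of at most $z(r)$ single integers and full arithmetic progressions.

**Proposition 4.3 (Bounds depending only on the dimension).** Put $D=\binom{2d}d$. All admissible data satisfy $|\mathcal Z|\le z(D)$, and $\mathcal Z$ contains no $D$ consecutive integers.

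*Proof.* The singular horizons are the positive zeros of
$$\Delta_T=\det\Bigl((-S\ \ I)\,M^T\tbinom0I\Bigr). \tag{4.4}$$
By the Cauchy–Binet formula, $\Delta_T$ is a matrix coefficient of $(\bigwedge^dM)^T$. It thus satisfies a recurrence of order $D$ with nonzero roots. By (H1), its zero set contains no full progression. Finally, $D$ consecutive zeros would force it to vanish identically. ∎

## 5. Rational data and the complexity of the certificate

The rotations in Theorem 4.2 have irrational entries. We now replace them by rational recurrences of polynomial bit length. The bit length of the data is denoted by $\ell$, and Lemma 4.1 is used with $\phi=1/2$.

### 5.1 A slowly increasing staircase

Let $n\ge2$. In this section $q_1,\ldots,q_n$ are the first $n$ primes, and
$$N=q_1\cdots q_n,\qquad r=q_1+\cdots+q_n=O(n^2\log n).$$
Choose $1\le b_i<q_i$ with $b_iN/q_i\equiv1\pmod{q_i}$. Then $\sum_ib_i/q_i=H+1/N$ for an integer $H$. Define the integer sequence
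$$\psi(k)=\sum_{i=1}^n\Bigl\lceil\frac{b_ik}{q_i}\Bigr\rceil-Hk=\frac kN+\sum_{i=1}^n\Bigl\{-\frac{b_ik}{q_i}\Bigr\},$$
where braces denote fractional parts. The second expression shows that
$$\psi(0)=0,\qquad 1\le\psi(k)\le n\quad(1\le k\le N),\qquad \psi(k+N)=\psi(k)+1. \tag{5.1}$$
This is the small integer correction in explicit Chinese remaindering, used for parallel arithmetic by Beame, Cook, and Hoover (1986). We factor $2^{-\psi(k)}$ into decaying recurrences.

**Lemma 5.1 (Stable factors of the staircase).** In time polynomial in $n$, one can compute positive rationals $\Theta_0=1,\Theta_1,\ldots,\Theta_n=2^H$ with the following properties.

(a) For $0<j<n$, $\Theta_j=\mu_j/3^\Lambda$, where $\mu_j$ and $\Lambda$ are positive integers and $3\nmid\mu_j$.

(b) With $\theta_i=\Theta_i/\Theta_{i-1}$, the sequences $g_i(k)=\theta_i^k2^{-\lceil b_ik/q_i\rceil}$ satisfy $\prod_ig_i(k)=2^{-\psi(k)}$.

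(c) The product of $g_i$ with any $q_i$-periodic sequence satisfies the recurrence with characteristic polynomial
$$\chi(z)=\prod_{j=1}^n\bigl(z^{q_j}-\theta_j^{q_j}2^{-b_j}\bigr).$$
The roots of $\chi$ lie in $0<|z|\le\tau^2$, where $\tau=1-1/(8nN)$.

*Proof.* Put $\eta_j=\sum_{i\le j}b_i/q_i-j/(nN)$, so that $\eta_0=0$ and $\eta_n=H$. For $0<j<n$, choose $\Theta_j$ of the form (a) with
$$|\log_2\Theta_j-\eta_j|\le\frac1{4nN}.$$
Since $-1\le\eta_j\le n$, it suffices to take $\Lambda=O(\log(nN))$ and to evaluate $2^{\eta_j}$ to polynomially many digits.

Part (b) follows from $\prod_i\theta_i=2^H$. For (c), note that $g_i(k+q_i)=\theta_i^{q_i}2^{-b_i}g_i(k)$. The corresponding roots have modulus
$$\theta_i2^{-b_i/q_i}\le2^{-1/(2nN)}\le1-\frac1{4nN}\le\tau^2.\qquad∎$$

*Sharing the two inputs.* Let $y_1,\ldots,y_L$ be rational sequences satisfying the recurrence $\chi$. For $t=Lk+i-1$ with $1\le i\le L$, put
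$$f(t)=\tau^{-k}\bigl(y_i(k)-y_i(k+1)\bigr)e_i,\qquad h(t)=\tau^ke_i.$$
These are stable recurrences with characteristic polynomials $\tau^{-r}\chi(\tau z^L)$ and $z^L-\tau$. Their orders sum to $L(r+1)$, and their roots have modulus at most $\tau^{1/L}$.

The sum in Lemma 4.1 telescopes. For $T=Lk+j$ with $0\le j<L$, it gives
$$Y_T=Y_\infty-\operatorname{diag}\bigl(y_1(k+1),\ldots,y_j(k+1),\,y_{j+1}(k),\ldots,y_L(k)\bigr). \tag{5.2}$$

**Theorem 5.2 (Long intervals of singular horizons).** In each of $\mathcal C_Q$ and $\mathcal C_R$, for infinitely many $d$, there are rational data of bit length $d^{O(1)}$ for which every horizon with
$$d\le T\le\exp(d^{1/4})$$
is singular.

*Proof.* Take $L=2n^2$, and let $(y_1,\ldots,y_L)$ consist of $2n$ copies of $(g_1,\ldots,g_n)$. Put
$$Y_\infty=\Bigl(\bigoplus_{a=1}^nJ(2^{-a})\Bigr)\oplus\Bigl(\bigoplus_{a=1}^nJ(2^{-a})\Bigr).$$
This matrix is invertible. Since $g_i(0)=1$, so is $Y_0$.

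Suppose that all sequences in one of the two halves of (5.2) are evaluated at the same index $k'$. By (4.1), that half has determinant
$$\pm\prod_{a=1}^n\bigl(2^{-\psi(k')}-2^{-a}\bigr).$$
By (5.1), this vanishes for $1\le k'\le N$.

If $j\le n^2$ in (5.2), the second half has the common index $k$. If $j\ge n^2$, the first half has the common index $k+1$. Hence $\det Y_T=0$ for $n^2\le T\le LN$.

In either class, Lemma 4.1 gives data that are singular throughout $[2n^2,N]$, with
$$2n^2\le d\le2L(r+1)+2=O(n^4\log n).$$
Their bit length is polynomial in $n$. Finally, $\log N\ge\log n!>d^{1/4}$ for large $n$. ∎

### 5.2 Hardness of verification

**Theorem 5.3 (Hardness of the finite-horizon certificate).** The following statements hold for rational data promised to lie in $\mathcal C_Q$, and also for rational data promised to lie in $\mathcal C_R$. The state dimension is part of the input.

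(a) Deciding whether $\mathcal Z\ne\varnothing$ is NP-hard. Equivalently, it is coNP-hard to decide whether the uniform Green property holds with $T_0=1$, or whether the recursion (2.3) is defined for all times.

(b) Fix $0<\varepsilon<1$. Approximating $G_\Gamma$ within a factor $2^{\ell^{1-\varepsilon}}$ is NP-hard, even under the further promise that $\mathcal Z=\varnothing$.

*Proof.* We reduce from Exact Cover, which is NP-complete (Karp, 1972). An instance consists of subsets $\mathcal U_1,\ldots,\mathcal U_n$ of a finite set $\mathcal U$, with $n\ge2$. The question is whether some subfamily partitions $\mathcal U$.

Assign the first $|\mathcal U|$ primes greater than $5$ to the elements of $\mathcal U$. Let $\alpha_i$ and $\alpha$ be the products of the primes assigned to $\mathcal U_i$ and $\mathcal U$. A set $\mathcal I$ indexes an exact cover precisely when $\prod_{i\in\mathcal I}\alpha_i=\alpha$.

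Use (5.2) with $L=n$, $Y_\infty=J(c)$, and
$$y_i(k)=\begin{cases}\alpha_ig_i(k),&q_i\mid k,\\ g_i(k),&q_i\nmid k.\end{cases}$$
Then $\det Y_T=\pm(\Omega_T-c)$, where $\Omega_T$ is the product of the diagonal entries subtracted in (5.2). For $T=nk+j$ with $0\le j<n$, this product has the form
$$\Omega_T=\Theta_j\,2^{e}\prod_{i\in\mathcal I}\alpha_i \tag{5.3}$$
for some $e\in\mathbb Z$ and some set $\mathcal I$. When $j=0$, it equals
$$\Omega_{nk}=2^{-\psi(k)}\prod_{i:\,q_i\mid k}\alpha_i. \tag{5.4}$$

*Exact singularity.* Take $c=c_0:=2^{-n}\alpha$. If $j\ne0$, the reduced denominator of (5.3) is divisible by $3$, so $\Omega_T\ne c_0$. By (5.4), $\Omega_{nk}=c_0$ holds exactly when $\psi(k)=n$ and $\{i:q_i\mid k\}$ indexes an exact cover. In particular $\Omega_0\ne c_0$, so Lemma 4.1 applies.

Suppose that $\mathcal I$ indexes an exact cover. The Chinese remainder theorem gives $1\le k\le N$ with $\{i:q_i\mid k\}=\mathcal I$. By (5.1), replacing $k$ by $k+(n-\psi(k))N$ preserves this set and makes $\psi(k)=n$. Thus a singular horizon exists if and only if an exact cover exists. This proves (a).

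*Approximation.* Take instead $c=c_0(1+5^{-K})$, with a positive integer $K$ to be chosen. The reduced denominator of $c$ is divisible by $5$, whereas that of (5.3) is not. Hence every $Y_T$ is invertible and $\mathcal Z=\varnothing$.

Below, "poly" denotes a polynomial in the size of the Exact Cover instance, independent of $K$ and $T$. We claim that
$$\Omega_T\ne c_0\quad\Longrightarrow\quad|\Omega_T-c_0|\ge2^{-\mathrm{poly}}. \tag{5.5}$$
If $\Omega_T\notin[c_0/2,2c_0]$, this is immediate. Otherwise $|e|\le\mathrm{poly}$ in (5.3), and the two numbers are distinct rationals of polynomial length.

Once $K$ exceeds a suitable polynomial, (5.5) gives $|\det Y_0|\ge2^{-\mathrm{poly}}$. If there is no exact cover, the same bound holds for every $\det Y_T$. Also $\|Y_0\|\le2^{\mathrm{poly}}$. It follows that $\|\Sigma\|\le2^{\mathrm{poly}}$ in either class.

For an invertible $k\times k$ matrix $Z$, singular values give
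$$|\det Z|^{-1/k}\le\|Z^{-1}\|\le\frac{\|Z\|^{k-1}}{|\det Z|}. \tag{5.6}$$
If $F$ has spectral radius at most $\varrho<1$, Cauchy's formula on the circle of radius $(1+\varrho)/2$ therefore yields
$$\|F^t\|\le(1+\|F\|)^{d-1}\Bigl(\frac2{1-\varrho}\Bigr)^d\Bigl(\frac{1+\varrho}2\Bigr)^t. \tag{5.7}$$
In our construction $F$ and $G_0$ do not depend on $K$, and we may take $\varrho=\tau^{1/(2n)}\le1-2^{-\mathrm{poly}}$. Equations (2.8) and (5.7) give $\sup_T\|\widehat\Gamma_T\|\le2^{\mathrm{poly}}$.

If there is no exact cover, then $|\det\widehat\Gamma_T|\ge2^{-\mathrm{poly}}$ for all $T$. If there is one, then $|\det\widehat\Gamma_T|\le2^{\mathrm{poly}}5^{-2K}$ for some $T\ge1$. Moreover, the data depend on $c$ through a bounded number of matrix operations, so $\ell\le K\cdot\mathrm{poly}$.

By (5.6), there is thus a single polynomial $w$ such that, for $K\ge w$, we have $\ell\le wK$ and
$$G_\Gamma\le2^w\quad\text{if there is no exact cover},\qquad G_\Gamma\ge2^{K/w-w}\quad\text{if there is one}.$$
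Choose $K=(4w^2)^{\lceil1/\varepsilon\rceil}$, which is polynomial for fixed $\varepsilon$. Then
$$2\ell^{1-\varepsilon}\le\frac K{2w}<\frac Kw-2w.$$
An approximation within the stated factor therefore distinguishes the two cases. ∎

Part (b) shows that the difficulty is not confined to exact cancellation. It persists for data that satisfy the entire certificate.

### 5.3 Upper bounds

We use the following consequence of Basu and Roy (2010). If $s$ integer polynomial equations of degree at most four in $k$ unknowns, with coefficients of at most $b$ bits, have a real solution, then they have one of norm at most $2^{(b+\log s)2^{O(k)}}$.

**Proposition 5.4 (Last singular horizon).** For admissible rational data of bit length $\ell$, with any number of inputs, every singular horizon is at most $2^{\ell^{O(1)}}$. On such data, the problem $\mathcal Z\ne\varnothing$ lies in $\mathsf{NP}^{\mathsf{RP}}$.

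*Proof.* Let $\varrho$ be the spectral radius of $F$. Then $1-\varrho^2$ is a nonzero eigenvalue of the rational matrix $I-M\otimes M$. Cauchy's root bound, applied to its characteristic polynomial, gives $1-\varrho\ge2^{-\ell^{O(1)}}$.

Regard $P,F,G_0,W,Z,C$ as unknown $d\times d$ matrices, subject to (2.6) and
$$\begin{gathered}(I-GP)G_0=G,\qquad W=FWF^\top+G_0,\\ Z\bigl(I-(S-P)W\bigr)=I,\qquad C^\top C-F^\top C^\top CF=I.\end{gathered}$$
This system is solvable by admissibility. The last equation forces $F$ to be stable. In every solution, therefore, $P,F,G_0$ are the matrices of Lemma 2.2, $W=W_\infty$, and $Z=(I-\Sigma W_\infty)^{-1}$. The cited bound shows that their norms are at most $2^{2^{\ell^{O(1)}}}$.

Now
$$I-\Sigma W_T=Z^{-1}+\Sigma F^TW_\infty(F^\top)^T$$
is invertible whenever
$$\|Z\|\,\|\Sigma\|\,\|W_\infty\|\,\|F^T\|^2<1. \tag{5.8}$$
By (5.7), this holds beyond a horizon of size $2^{\ell^{O(1)}}$.

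The rest is the guess-and-test argument of Chonev, Ouaknine, and Worrell (2016). Guess $T$ in binary, and multiply $M$ and $(-S\ \ I)$ by positive integers to clear denominators in (4.4). Repeated squaring and a division-free determinant algorithm (Berkowitz, 1984) give an integer circuit of polynomial size that vanishes exactly when $\Delta_T=0$. Testing such a circuit for zero is in $\mathsf{coRP}$ (Schönhage, 1979). ∎

Together with Theorem 5.2, this shows that the worst-case least valid $T_0$ in (H1) is $2^{\ell^{\Theta(1)}}$.

For fixed $d$, the recurrence (4.4) has bounded order. Bacik, Ouaknine, and Worrell (2025) show that, at bounded order, detecting a zero below a given binary bound is in $\mathsf{coRP}$. Proposition 5.4 therefore places our problem in $\mathsf{coRP}$ for each fixed dimension.

## 6. Illustration

For $d=s=2$, Proposition 3.2 gives
$$A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B=\binom10,\qquad Q=I,\qquad R=1,\qquad S=\begin{pmatrix}1&0\\0&7/4\end{pmatrix},$$
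with $\mathcal Z=\{1,2,4,5\}$. For example, take $T=4$ and $\xi=b=0$. The even and odd controls decouple, and the even part of the objective is the degenerate form
$$-\tfrac12\Bigl(3u_0^2+u_2^2-\tfrac34(u_0+u_2)^2\Bigr)=-\tfrac18(3u_0-u_2)^2.$$

The count guaranteed by Theorem 4.2 first exceeds the one-input maximum at $d=44$, where $2^{11}=2048>44^2=1936$. At $d=160$, two inputs allow more than $10^{12}$ singular horizons, while one input allows at most $25\,600$.

For $n=3$, the staircase of Section 5 comes from $\frac12+\frac13+\frac15=1+\frac1{30}$. It is
$$\psi(k)=\lceil k/2\rceil+\lceil k/3\rceil+\lceil k/5\rceil-k.$$
The product of three decaying recurrences of orders $2$, $3$, and $5$ thus takes only the values $\frac12,\frac14,\frac18$ on $1\le k\le30$.

## 7. Concluding remarks

The three signs in (1.1) play different roles. Each positive direction of the terminal Hessian costs at most $d$ horizons, and this is sharp. With two inputs, dropping the sign of either running weight can cost exponentially many horizons. In that setting, no polynomial-time test can replace the short-horizon check exactly unless $\mathsf P=\mathsf{NP}$.

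By (5.8), late singular horizons require either weak hyperbolicity or large constants. The examples of Section 5 have an exponentially small dichotomy rate. Those of Theorem 4.2 have large constants when $\rho$ is small. The results therefore do not limit the use of the certificate on well-scaled data with a moderate gap.

We have not determined the maximal number of singular horizons for two inputs. The known bounds for $z(D)$ in Proposition 4.3 are far larger than the lower bound $2^{\Omega(d)}$. We also leave open whether the one-input certificate can be verified in polynomial time.
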